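# An elementary proof of asymptotic normality for the Bernstein conditional copula estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Veraverbeke (2024) obtained the pointwise normal limit of the Bernstein estimator of a bivariate conditional copula with Nadaraya–Watson weights. The result requires smoothness of the copula, the margins and the covariate density, and a bandwidth $h$ and an order $m$ such that $nh\to\infty$ while $nh^5$ and $nh/m^2$ converge. We give a short, self-contained proof and correct the printed expression for the kernel bias. The proof uses the Lipschitz property of distribution functions, means and variances of kernel sums, and Lindeberg's theorem. No empirical process theory is needed. At interior points of the unit square, local second order smoothness can replace the original condition of bounded third derivatives.

**Keywords**

Asymptotic normality, Bernstein polynomial, Conditional copula, Kernel weights.

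## 1 Introduction

Let $(Y_{1i},Y_{2i},X_i)$, $i=1,\dots,n$, be independent copies of $(Y_1,Y_2,X)$, where the real covariate $X$ has density $f_X$. Given $X=z$, the pair $(Y_1,Y_2)$ has distribution function $H_z$ with margins $F_{1z}$ and $F_{2z}$. We fix a covariate value $x$ and suppose throughout that these margins are continuous for $z$ near $x$. The conditional copula $C_z$ is then the unique copula with

$$H_z(y_1,y_2)=C_z(F_{1z}(y_1),F_{2z}(y_2)).$$

Let $K$ be a bounded probability density that vanishes outside $[-L,L]$ and satisfies $\int yK(y)\,dy=0$. For a bandwidth $h=h_n>0$, put

$$K_i=K\Big(\frac{X_i-x}{h}\Big),\qquad w_{ni}=\frac{K_i}{\sum_{k=1}^nK_k},\qquad H_{xh}(y_1,y_2)=\sum_{i=1}^n w_{ni}I(Y_{1i}\le y_1,Y_{2i}\le y_2).$$

Write $F_{1xh},F_{2xh}$ for the margins of $H_{xh}$, and $F^{-1}(q)=\inf\{y:F(y)\ge q\}$. The empirical conditional copula of Gijbels et al (2011) is

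$$C_{xh}(v)=H_{xh}\big(F_{1xh}^{-1}(v_1),F_{2xh}^{-1}(v_2)\big),\qquad v\in[0,1]^2 .$$

Its Bernstein version of order $m=m_n$ is

$$C_{xm}(u)=\sum_{k=0}^m\sum_{\ell=0}^m C_{xh}\Big(\frac km,\frac \ell m\Big)P_{m,k}(u_1)P_{m,\ell}(u_2),\qquad P_{m,k}(q)=\binom mk q^k(1-q)^{m-k}.$$

If all $K_i$ vanish, the estimators may be defined arbitrarily. This event will have probability tending to zero.

Without a covariate, Bernstein copula estimators were introduced by Sancetta and Satchell (2004) and analysed by Janssen et al (2012). The conditional case is due to Veraverbeke (2024). His proof of asymptotic normality imports a uniform almost sure representation of $C_{xh}$ from Veraverbeke (2023). It then computes the variance of the smoothed linear term, which leads to nine quadruple sums of binomial weights.

Segers et al (2017) showed, in the unconditional case, how to avoid such sums. They write the estimator as a binomial mixture and use stochastic equicontinuity of the empirical copula process. Combining their argument with the uniform theory for $C_{xh}$ in Veraverbeke et al (2011) would give a shorter route, but the main difficulty would remain inside that theory.

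This note dispenses with both the sums and the uniform theory. We compare $C_{xh}$ with $H_{xh}$ at a *nonrandom* point, by an inequality that can be averaged over the binomial weights. The comparison point contains a free shift, which is chosen from a finite set only after averaging. Thus no expansion of empirical quantiles and no maximal inequality is needed.

The binomial mixture is borrowed from Segers et al (2017). Working with finitely many nonrandom shifts is an old idea. It underlies the proof of the weak Bahadur representation by Ghosh (1971), and Le Cam's discretization device (see van der Vaart (1998), Section 5.7). Our contribution is to combine these ideas through inequality (7) below.

## 2 Overview

Section 3 gives a linear representation of $C_{xm}(u)$ at a fixed interior point $u$, and Section 4 derives the normal limit. Two routine lemmas are proved in Section 5. We do not address uniformity in $u$, almost sure rates or second order variance terms, none of which is part of the theorem in question.

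Put $N=nh$. We assume that, for some finite $c,\tilde c\ge0$,

$$h\to0,\qquad m\to\infty,\qquad N\to\infty,\qquad N/m^2\to c^2,\qquad nh^5\to\tilde c^{\,2}.\tag{1}$$

The requirement $N\to\infty$ is tacit in the theorem of Veraverbeke (2024), whose proof uses the stronger condition $N/\log n\to\infty$. Without it, the window around $x$ need not contain any observations.

Dots denote derivatives with respect to the covariate value. Superscripts $(j)$ and $(j,k)$ denote derivatives with respect to the arguments of a copula. For $v\in\mathbb R^2$ we put $|v|=|v_1|+|v_2|$.

For $s\in[0,1]^2$ and $j=1,2$, let $I_j(s)=I(Y_j\le F_{jx}^{-1}(s_j))$, read as $0$ if $s_j=0$ and as $1$ if $s_j=1$. Let $I_0(s)=I_1(s)I_2(s)$, and define $p_j(z,s)=E(I_j(s)\mid X=z)$ for $j=0,1,2$. For $s\in(0,1)^2$,

$$p_j(z,s)=F_{jz}(F_{jx}^{-1}(s_j))\quad(j=1,2),\qquad p_0(z,s)=C_z(p_1(z,s),p_2(z,s)).\tag{2}$$

In particular, $p_j(x,s)=s_j$ for $j=1,2$, and $p_0(x,s)=C_x(s)$.

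**Conditions**

The hypotheses of Veraverbeke (2024) are as follows, where $J$ is an open interval containing $x$ and $j=1,2$.

- **(C)** The third order partial derivatives of $v\mapsto C_z(v)$ exist and are bounded over $(z,v)\in J\times[0,1]^2$.
- **(F1)** $f_X$ is uniformly continuous and $f_X(x)>0$.
- **(F2)** $f_X''(x)$ exists and is finite.
- **(Y)** $\dot F_{jz}(y)$ and $\ddot F_{jz}(y)$ exist and are continuous on $J\times\mathbb R$.
- **(Z)** For $z\in J$, the map $q\mapsto F_{jz}(F_{jx}^{-1}(q))$ is Lipschitz.
- **(R)** $\dot C_z(v)$ and $\ddot C_z(v)$ exist and are continuous on $J\times[0,1]^2$.

At a point $u\in(0,1)^2$ we use only two local conditions.

- **(F)** $f_X(x)>0$ and $f_X$ is differentiable at $x$.
- **(S)** $C_x$ is twice continuously differentiable near $u$. For $j=0,1,2$, the functions $p_j,\dot p_j,\ddot p_j$ exist and are continuous in $(z,s)$ near $(x,u)$.

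Clearly (F1) and (F2) imply (F). The other four conditions imply (S):

**Lemma 1**

(i) Under (C) and (R), the map $(z,v)\mapsto C_z(v)$ is twice continuously differentiable on $J\times(0,1)^2$.

(ii) If the conclusion of (i) holds, together with (Y) and (Z), then (S) holds at every $u\in(0,1)^2$. In (Z), continuity on $(0,1)$ suffices.

**Remark 1**

Veraverbeke (2024, Remark 1) notes that (C) excludes the normal, Student, Clayton and Gumbel copulas, and asks whether it can be relaxed. For the normal limit at an interior point, it can. Take one of these families, with $|\theta|<1$ for the first two (and fixed degrees of freedom), $\theta>0$ for Clayton and $\theta>1$ for Gumbel. The copula is then smooth in $(\theta,v)$ for $v\in(0,1)^2$. If $\theta=\theta(z)$ is twice continuously differentiable and the margins are as in Lemma 1(ii), then (S) holds.

## 3 Asymptotic representation

Let $mV_1$ and $mV_2$ be independent binomial variables with parameters $(m,u_1)$ and $(m,u_2)$. Then

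$$EV_j=u_j,\qquad \operatorname{Var}V_j=\frac{u_j(1-u_j)}m,\qquad E|V-u|^4=O(m^{-2}).\tag{3}$$

The estimator and its nonrandom counterpart are

$$C_{xm}(u)=\sum_vP(V=v)\,C_{xh}(v),\qquad B_{xm}(u)=\sum_vP(V=v)\,C_x(v).$$

Define

$$\xi=I_0(u)-C_x(u)-\sum_{j=1}^2C_x^{(j)}(u)\{I_j(u)-u_j\},\tag{4}$$

$$\alpha(z)=E(\xi\mid X=z),\qquad \sigma_x^2(u)=\operatorname{Var}(\xi\mid X=x).$$

The first partial derivatives of a copula lie in $[0,1]$, so $|\xi|\le3$.

For a bounded function $\eta$ of $(Y_1,Y_2)$, let $\eta_i$ be its value at the $i$th observation. Put

$$T(\eta)=\frac1{\sqrt N}\sum_{i=1}^nK_i\eta_i,\qquad \hat f=\frac1N\sum_{i=1}^nK_i,\qquad Z_j(s)=T\big(I_j(s)-p_j(x,s)\big).$$

As usual, $\mu_2(K)=\int y^2K(y)\,dy$ and $\|K\|_2^2=\int K^2(y)\,dy$.

**Lemma 2**

Assume (1) and (F). For (ii) and (iii), assume also that $u\in(0,1)^2$ and that (S) holds.

(i) $\hat f\to f_X(x)$ in probability.

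(ii) We have

$$ET(\xi)\to\tilde c\,\mu_2(K)\big\{\tfrac12\ddot\alpha(x)f_X(x)+\dot\alpha(x)f_X'(x)\big\},\qquad \operatorname{Var}T(\xi)\to f_X(x)\|K\|_2^2\,\sigma_x^2(u).$$

(iii) For $j=0,1,2$ we have $Z_j(u)=O_P(1)$ and, whenever $r_n\downarrow0$,

$$\sup_{|s-u|\le r_n}E|Z_j(s)-Z_j(u)|\to0 .$$

The supremum in (iii) stands outside the expectation, which is why a mean and a variance suffice to prove it.

**Proposition**

Let $u\in(0,1)^2$ and assume (1), (F) and (S). Then

$$\sqrt N\,\big(C_{xm}(u)-B_{xm}(u)\big)=\Lambda_n+o_P(1),\qquad\text{where}\quad \Lambda_n=\sqrt N\sum_{i=1}^nw_{ni}\xi_i=\frac{T(\xi)}{\hat f}.$$

**Proof**

We take $n$ large and work on the event $\hat f>0$, whose probability tends to one.

*Step 1: comparison with a nonrandom point.* Given the covariates, the $Y_{ji}$ with $K_i>0$ are, for each $j$, independent with continuous distributions. So almost surely they have no ties, and the jumps of $F_{jxh}$ are at most $w^*=\max_iw_{ni}$. Hence, for $v_j\in[0,1]$,

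$$0\le F_{jxh}(F_{jxh}^{-1}(v_j))-v_j\le w^*\le\frac{\sup K}{N\hat f}=O_P(N^{-1}).\tag{5}$$

A bivariate distribution function $H$ with margins $F_1,F_2$ satisfies

$$|H(y)-H(y')|\le|F_1(y_1)-F_1(y_1')|+|F_2(y_2)-F_2(y_2')|,$$

because the symmetric difference of the two quadrants lies in the union of two strips. Apply this to $H_{xh}$ with $y_j=F_{jxh}^{-1}(v_j)$ and $y_j'=F_{jx}^{-1}(s_j)$. Writing $\hat p_j(s)=\sum_iw_{ni}I_{ji}(s)$ and using (5), we get

$$|C_{xh}(v)-\hat p_0(s)|\le\sum_{j=1}^2|\hat p_j(s)-v_j|+2w^*\qquad\text{for all }v,s\in(0,1)^2.\tag{6}$$

*Step 2: a free shift.* Put

$$W_j(s)=\sqrt N\,\big(\hat p_j(s)-p_j(x,s)\big)=Z_j(s)/\hat f,\qquad W=(W_1(u),W_2(u)).$$

Then $\Lambda_n=W_0(u)-\nabla C_x(u)\cdot W$, and $W=O_P(1)$ by Lemma 2.

Fix $t\in\mathbb R^2$. For $|v-u|\le m^{-1/8}$, take $s=v+t/\sqrt N$. Both $v$ and $s$ lie in $(0,1)^2$ for large $n$. By the mean value theorem, $\sqrt N(C_x(s)-C_x(v))=\nabla C_x(u)\cdot t+o(1)$, where the $o(1)$ is nonrandom and uniform in $v$. Therefore

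$$\sqrt N\,\big(\hat p_j(s)-v_j\big)=W_j(u)+t_j+\{W_j(s)-W_j(u)\},\qquad j=1,2,$$

$$\sqrt N\,\big(\hat p_0(s)-C_x(v)\big)=\Lambda_n+\nabla C_x(u)\cdot(W+t)+\{W_0(s)-W_0(u)\}+o(1).$$

Insert these identities in (6) and use $0\le C_x^{(j)}\le1$. This gives

$$\Big|\sqrt N\big(C_{xh}(v)-C_x(v)\big)-\Lambda_n\Big|\le2|W+t|+\frac1{\hat f}\sum_{j=0}^2\Big|Z_j\Big(v+\frac t{\sqrt N}\Big)-Z_j(u)\Big|+2\sqrt Nw^*+o(1).\tag{7}$$

*Step 3: averaging.* The remainder in the Proposition is

$$R_n=\sum_vP(V=v)\Big[\sqrt N\big(C_{xh}(v)-C_x(v)\big)-\Lambda_n\Big].$$

Each bracket is at most $4\sqrt N=O(m)$ in absolute value. By (3) and Markov's inequality, $P(|V-u|>m^{-1/8})=O(m^{-3/2})$. So the points with $|v-u|>m^{-1/8}$ contribute $O(m^{-1/2})$.

For the other points we use (7). By Lemma 2(iii), the weighted sum over these points of $|Z_j(v+t/\sqrt N)-Z_j(u)|$ has expectation tending to zero. Together with Lemma 2(i) and (5), this shows that for every fixed $t$,

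$$|R_n|\le2|W+t|+\varepsilon_n(t),\qquad\varepsilon_n(t)=o_P(1).\tag{8}$$

*Step 4: choice of the shift.* The left side of (8) does not depend on $t$. Given $\varepsilon>0$, choose $M$ with $\limsup P(|W|>M)\le\varepsilon$. Choose a finite set $G\subset\mathbb R^2$ such that every $w$ with $|w|\le M$ satisfies $|w+t|\le\varepsilon$ for some $t\in G$. On the event $|W|\le M$, inequality (8) gives

$$|R_n|\le2\varepsilon+\max_{t\in G}\varepsilon_n(t)=2\varepsilon+o_P(1).$$

Hence $\limsup P(|R_n|>3\varepsilon)\le\varepsilon$, and so $R_n=o_P(1)$. ∎

## 4 Asymptotic normality

Case (a) below is the theorem of Veraverbeke (2024), with the function $\alpha$ evaluated correctly (see Remark 2). Case (b) is its local version.

**Theorem**

Assume (1), and suppose that either

(a) $u\in[0,1]^2$ and (C), (F1), (F2), (Y), (Z), (R) hold; or

(b) $u\in(0,1)^2$ and (F), (S) hold.

Then

$$\sqrt{nh}\,\big(C_{xm}(u)-C_x(u)\big)\xrightarrow{d}\mathcal N\Big(c\,b_x(u)+\tilde c\,\tilde b_x(u);\ \frac{\sigma_x^2(u)}{f_X(x)}\|K\|_2^2\Big),$$

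where $\alpha$ and $\sigma_x^2(u)$ are the conditional mean and variance defined after (4), and

$$b_x(u)=\frac12\sum_{j=1}^2u_j(1-u_j)C_x^{(j,j)}(u),\qquad\tilde b_x(u)=\mu_2(K)\Big\{\frac12\ddot\alpha(x)+\dot\alpha(x)\frac{f_X'(x)}{f_X(x)}\Big\}.$$

A normal law with variance zero is understood as a point mass.

**Proof**

Let $u\in(0,1)^2$. By Lemma 1 it suffices to treat (b). The Proposition gives

$$\sqrt N\big(C_{xm}(u)-C_x(u)\big)=\frac{T(\xi)}{\hat f}+\frac{\sqrt N}{m}\,m\big(B_{xm}(u)-C_x(u)\big)+o_P(1).\tag{9}$$

The variable $T(\xi)$ is a sum of independent terms bounded by $3\sup K/\sqrt N\to0$, so Lindeberg's condition holds. (If $\sigma_x^2(u)=0$, use Chebyshev's inequality instead.) By Lemma 2(i), (ii) and Slutsky's lemma,

$$T(\xi)/\hat f\xrightarrow{d}\mathcal N\big(\tilde c\,\tilde b_x(u);\ \sigma_x^2(u)\|K\|_2^2/f_X(x)\big).$$

The second term of (9) is handled by Voronovskaya's classical argument. Let $\rho(v)$ be the remainder in the second order Taylor expansion of $C_x$ at $u$. It is bounded and is $o(|v-u|^2)$ as $v\to u$. So for each $\varepsilon>0$ there is an $M_\varepsilon$ such that $|\rho(v)|\le\varepsilon|v-u|^2+M_\varepsilon|v-u|^4$ on $[0,1]^2$. By (3) and the independence of $V_1$ and $V_2$,

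$$m\big(B_{xm}(u)-C_x(u)\big)=b_x(u)+mE\rho(V)\to b_x(u).$$

Since $\sqrt N/m\to c$, this proves the theorem at interior points.

It remains to treat boundary points in case (a). By symmetry we may take $u_1\in\{0,1\}$. The identities $C_x(0,v_2)=0$ and $C_x(1,v_2)=v_2$ give $\xi=0$ and $b_x(u)=0$, so the asserted limit is the point mass at zero. If $u_1=0$, then $C_{xm}(u)=C_x(u)=0$. If $u_1=1$, then $V_1=1$ and $C_{xh}(1,v_2)=F_{2xh}(F_{2xh}^{-1}(v_2))$. The bound (5), which does not use (S), and $EV_2=u_2$ then give $|C_{xm}(u)-C_x(u)|\le w^*=O_P(N^{-1})$. ∎

**Remark 2**

Veraverbeke (2024) writes $\xi$ with $I(F_{jx}(Y_j)\le u_j)$ in place of $I_j(u)$. Under (Z) the two indicators agree almost surely given $X=z\in J$. Indeed, the first lies between $I_j(u)$ and $I_j(s)$ for every $s_j>u_j$, and $p_j(z,\cdot)$ is continuous.

In case (a), let $u$ be interior and put $a_j=\dot F_{jx}(F_{jx}^{-1}(u_j))$. By (2), Lemma 1 and the chain rule,

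$$\dot\alpha(x)=\dot C_x(u),\qquad\ddot\alpha(x)=\ddot C_x(u)+2\sum_{j=1}^2\dot C_x^{(j)}(u)\,a_j+\sum_{j,k=1}^2C_x^{(j,k)}(u)\,a_ja_k .$$

Bias terms of this form are already known for $C_{xh}$ from Veraverbeke et al (2011).

Formula (6) of Veraverbeke (2024) takes $E(I_0(u)\mid X=z)$ to be $C_z(u)$ instead of $p_0(z,u)$. Moreover, the expressions for $\dot\alpha$ and $\ddot\alpha$ in his theorem still contain an observation $X_i$. This is harmless when the margins do not depend on the covariate, but in general a correction is necessary.

For example, let $x=0$ and let $f_X$ be a smooth symmetric density supported in $(-1,1)$, with $f_X(0)>0$. Given $X=z$, let $Y_1$ and $Y_2$ be independent, each with distribution function $y+zy(1-y)$ on $[0,1]$. All the conditions in (a) hold. Here $\xi=(I_1(u)-u_1)(I_2(u)-u_2)$ and $a_j=u_j(1-u_j)$. Thus $\alpha(z)=a_1a_2z^2$ and $\tilde b_x(u)=\mu_2(K)a_1a_2>0$. The printed formula (6) is linear in $z$ and would give $\tilde b_x(u)=0$. So would the expressions in the printed theorem with $X_i$ set equal to $x$.

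## 5 Proofs of the lemmas

**Proof of Lemma 1**

(i) Only the mixed derivative in $z$ and $v_j$ needs an argument of any length. We obtain it by a standard interpolation of Landau–Kolmogorov type.

Write $\Phi(z,v)=C_z(v)$. This function is continuous, being differentiable in $z$ and Lipschitz in $v$ with constant one. Fix $j$, let $e_j$ be the $j$th unit vector, and put

$$D_r\phi=\frac{\phi(z,v+re_j)-\phi(z,v-re_j)}{2r},\qquad Q_\delta\phi=\frac{\phi(z+\delta,v)-\phi(z,v)}{\delta}.$$

All estimates below are uniform on compact subsets of $J\times(0,1)^2$, for small $r>0$ and $\delta\ne0$. Taylor's formula with (C) and (R) gives

$$D_r\Phi-\Phi^{(j)}=O(r^2),\qquad D_r\Phi^{(k)}-\Phi^{(j,k)}=O(r),\qquad Q_\delta\Phi-\dot\Phi=O(|\delta|).$$

The first two estimates show in turn that $\Phi^{(j)}$ and $\Phi^{(j,k)}$ are locally uniform limits of continuous functions, and hence continuous. Since $D_r$ and $Q_\delta$ commute,

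$$Q_\delta\Phi^{(j)}-D_r\dot\Phi=Q_\delta(\Phi^{(j)}-D_r\Phi)+D_r(Q_\delta\Phi-\dot\Phi)=O\Big(\frac{r^2}{|\delta|}+\frac{|\delta|}r\Big).$$

Taking $r=\tau^{2/3}$ shows that any two quotients $Q_\delta\Phi^{(j)}$ with $\tau/2\le|\delta|\le\tau$ differ by $O(\tau^{1/3})$. Summing over $\tau,\tau/2,\tau/4,\dots$ extends this to all $0<|\delta|\le\tau$. So $Q_\delta\Phi^{(j)}$ converges locally uniformly as $\delta\to0$, which means that $\partial\Phi^{(j)}/\partial z$ exists and is continuous.

By Schwarz's theorem, if both first partial derivatives and one mixed derivative exist and the latter is continuous, then the other mixed derivative exists and equals it (Rudin (1976), Theorem 9.41). Together with (R), this proves (i).

(ii) Let $j\in\{1,2\}$. By (Y), the functions $\dot F_{jz}(y)$, $\ddot F_{jz}(y)$ and $F_{jz}(y)=F_{jx}(y)+\int_x^z\dot F_{jw}(y)\,dw$ are continuous in $(z,y)$.

Let $y_-$ and $y_+$ be the one-sided limits of the monotone function $F_{jx}^{-1}$ at a point of $(0,1)$. Continuity in (Z) gives $F_{jz}(y_-)=F_{jz}(y_+)$ for all $z\in J$. Differentiating in $z$ gives the same equality for $\dot F_{jz}$ and $\ddot F_{jz}$. Hence $p_j,\dot p_j,\ddot p_j$ are continuous on $J\times(0,1)^2$, even where $F_{jx}^{-1}$ jumps.

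For $(z,s)$ near $(x,u)$, the point $(p_1(z,s),p_2(z,s))$ lies in $(0,1)^2$. The assertion for $p_0$ therefore follows from (2) and the chain rule. ∎

**Proof of Lemma 2**

Conditioning on $X$ and changing variables gives

$$ET(\eta)=\sqrt N\int K(y)\,E(\eta\mid X=x+hy)\,f_X(x+hy)\,dy,\tag{10}$$

$$\operatorname{Var}T(\eta)=\int K^2(y)\,E(\eta^2\mid X=x+hy)\,f_X(x+hy)\,dy-\frac{(ET(\eta))^2}n.\tag{11}$$

(i) Taking $\eta=1$ shows that $\hat f=T(1)/\sqrt N$ has mean tending to $f_X(x)$ and variance $O(N^{-1})$.

(ii) Let $s_n\to u$ be any nonrandom sequence. By (S) and (F), uniformly in $|y|\le L$,

$$p_j(x+hy,s_n)-p_j(x,s_n)=hy\,\dot p_j(x,s_n)+\tfrac12h^2y^2\,\ddot p_j(x,u)+o(h^2),$$

$$f_X(x+hy)=f_X(x)+hyf_X'(x)+o(h).$$

Insert these expansions in (10). The term of order $h$ integrates to zero, and $\sqrt Nh^2\to\tilde c$. Hence

$$EZ_j(s_n)\to\tilde c\,\mu_2(K)\big\{\tfrac12\ddot p_j(x,u)f_X(x)+\dot p_j(x,u)f_X'(x)\big\}.\tag{12}$$

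Now $T(\xi)=Z_0(u)-\sum_{j=1}^2C_x^{(j)}(u)Z_j(u)$, and $\alpha(z)$ is the same combination of the differences $p_j(z,u)-p_j(x,u)$. So (12) with $s_n=u$ gives the limit of the mean.

The variable $\xi^2$ is a linear combination of $1,I_0(u),I_1(u),I_2(u)$. Hence $E(\xi^2\mid X=z)$ is continuous at $z=x$, where it equals $\sigma_x^2(u)$ because $\alpha(x)=0$. The limit of the variance follows from (11).

(iii) By (11) and (12), $Z_j(u)$ has bounded mean and variance, so it is $O_P(1)$.

For $s_n\to u$ we have $Z_j(s_n)-Z_j(u)=T(\eta_n)$, where

$$\eta_n=I_j(s_n)-I_j(u)-\{p_j(x,s_n)-p_j(x,u)\}.$$

The limit in (12) does not depend on the sequence, so $ET(\eta_n)\to0$. Moreover, $|\eta_n|\le2$ and $|\eta_n|\le\sum_{k=1}^2|I_k(s_n)-I_k(u)|+|s_n-u|$. Each difference $I_k(s_n)-I_k(u)$, $k=1,2$, has constant sign. Therefore

$$E(\eta_n^2\mid X=z)\le2\sum_{k=1}^2|p_k(z,s_n)-p_k(z,u)|+2|s_n-u|.$$

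By (S), this tends to zero uniformly in $|z-x|\le Lh$. So (11) gives $\operatorname{Var}T(\eta_n)\to0$, and hence $E|Z_j(s_n)-Z_j(u)|\to0$. Choosing $s_n$ to attain the supremum in (iii) up to $1/n$ completes the proof. ∎
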